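\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{Im}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tW}{\widetilde{W}}

\begin{document}

\title{$H_2/H_\infty$ Control with Partial Observation and Unmeasured Exogenous Disturbances: Solvability at Every Feasible Level under Noise Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the finite-horizon $H_2/H_\infty$ Nash game for partially observed linear systems with additive noise and a Gaussian initial state. Xiao, Yang and Meng obtained an equilibrium under two hypotheses: the disturbance is available to the filter, and a pair of cross-coupled Riccati equations is solvable. Here the disturbance is an exogenous process that may depend on all past noise and is not measured by the controller. Let $\gamma_*$ be the optimal attenuation level over causal, possibly nonlinear, output-feedback controllers. Under an excitation condition, which holds for instance when the initial covariance is positive definite, we prove that an equilibrium with gain less than $\gamma$ exists if and only if $\gamma>\gamma_*$. The equilibrium is unique. Its controller is an observer of the order of the plant, determined by a forward--backward Riccati system whose solvability on an arbitrary horizon is part of the conclusion. Without excitation, solvability of this system is equivalent to the existence of such an equilibrium with an affine controller, and we show that it can fail above $\gamma_*$.
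\end{abstract}

\section{Introduction}\label{sec1}

\IEEEPARstart{M}{ixed} $H_2/H_\infty$ control seeks a controller that keeps the gain from a disturbance to the regulated output below a level $\gamma$ and also performs well against noise \cite{BH,DZGB,KR}. Limebeer, Anderson and Hendel \cite{LAH} expressed the two requirements as a Nash game between the controller and the disturbance, and reduced the state-feedback problem to two cross-coupled Riccati equations. Their approach has been extended to state-dependent noise \cite{CZ04}, mean-field systems \cite{FMTM} and stochastic evolution equations \cite{SZMT}. In the general results of this line, solvability of the coupled equations on the given horizon is a condition that remains to be checked.

Xiao, Yang and Meng \cite{XYM} recently treated a controller that sees only a noisy observation. Their main theorem \cite[Theorem 12]{XYM} gives a Nash equilibrium with gain less than $\gamma$ whenever the equations of \cite{LAH} are solvable. In that paper the disturbance is adapted to the observation and is an input of the Kalman filter, so the controller in effect measures it. Xiang and Shi \cite{XS} allow a fully informed disturbance, but the controller's filtration is then fixed and is not affected by the disturbance.

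Unmeasured disturbances lead to equations that couple estimation and control. Such equations appear in the games of Behn and Ho \cite{BeHo} and Rhodes and Luenberger \cite{RL}, in the output-feedback Nash design of Chen and Zhou \cite{ChZh}, and in the discrete-time recursions of Guan, Shames and Summers \cite{GSS}. The closest work is that of Doyle, Zhou, Glover and Bodenheimer \cite{DZGB}, who gave necessary conditions and sufficient conditions for a stationary problem with white-noise and bounded-power inputs. Our observer and Riccati system are finite-horizon analogues of theirs, and we do not claim their form as new. The question here is whether the system has a solution. When the disturbance enters exactly through the noise channels, the problem reduces to risk-sensitive control and the equations decouple \cite{BvS,UP}. For general channels we know of no existence theorem covering all feasible levels. In the related stationary two-channel state-feedback problem, Pai et al.\ \cite{Pai} prove that the optimum is attained for sufficiently large levels, and show that it need not be attained at every feasible one.

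The problem with an unmeasured disturbance has three difficulties.

First, the filter gain depends on the worst-case disturbance, which in turn exploits the filtering error. The covariance equation runs forward in time and is coupled to an indefinite Riccati equation that runs backward.

Second, the set of controllers with gain less than $\gamma$ is not closed. A limit of better and better controllers may have gain exactly $\gamma$, with a Riccati solution that escapes to infinity.

Third, the observation filtration changes with the disturbance, so there is no single orthogonal decomposition of the cost.

A scalar example shows why the two hypotheses of \cite{XYM} matter. Let $\dd x=(u+v)\dd t+\dd\tW$ and $z=(x,u)$. If the sensor carries no information on $x$, the equations of \cite{XYM} are solvable at $\gamma=2$ on every horizon $T$, although no controller has gain below $2T/\pi$ against an unmeasured disturbance. If $\dd y=x\,\dd t+\dd W$, the level $\gamma=1$ is feasible on every horizon, although those equations have no solution for $T\ge3$. Both claims are proved in Section \ref{sec6}.

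The contributions of this paper are as follows. Throughout, the initial state is Gaussian, possibly deterministic.
\begin{enumerate}
\item Under an excitation condition on the noise (Assumption \ref{a4}), the $H_2/H_\infty$ problem with an unmeasured, fully informed disturbance is solvable exactly when $\gamma>\gamma_*$ (Theorem \ref{main}). The horizon is arbitrary, no Riccati equation is assumed solvable, and the disturbance may also act on the sensor.
\item With or without excitation, a solution of the Riccati system yields an equilibrium that is unique among all causal controllers (Theorem \ref{ver}). Every solution of the problem with an affine controller arises in this way (Theorem \ref{nec}).
\item Consider constant state coefficients, a deterministic initial state, and a sensor that is undisturbed and has independent noise. In this class the excitation condition is a range inclusion, and it is necessary for affine solutions to exist at all feasible levels for all actuators, sensors and weights (Proposition \ref{sharp}).
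\end{enumerate}
The main new tool is Lemma \ref{key}, which turns a bound on the value of the game into a uniform bound on the indefinite Riccati solution.

Our equilibrium disturbance is exogenous: it is a process that stays fixed when the controller deviates. Among the strategies $V\hx+V_0$ of \cite{XYM}, where $V_0$ is an adapted process, this corresponds to $V=0$, with $V_0$ allowed to depend on the initial state. We do not assert the existence of an equilibrium in which the disturbance reacts to deviations through a memoryless feedback.

Section \ref{sec2} states the problem and Section \ref{sec3} constructs the filter. Section \ref{sec4} contains the bounded real estimates and Section \ref{sec5} the main theorems. Section \ref{sec6} gives examples, and Section \ref{sec7} concludes.

\section{Preliminaries}\label{sec2}

\subsection{Notations}
Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions. It carries a standard $\mathbb F$-Brownian motion $(W,\tW)$ with values in $\RR^r\times\RR^d$, and an $\mathcal F_0$-measurable Gaussian vector $x_0$ with mean $\hx_0$ and covariance $\Sigma_0\ge0$. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|f\|^2=\EE\int_0^T|f|^2\dd t$. For a filtration $\mathbb G$, the space $L^2_{\mathbb G}$ consists of the $\mathbb G$-progressively measurable processes with $\|f\|<\infty$. Solutions of ordinary differential equations are absolutely continuous on all of $[0,T]$, and the equations hold almost everywhere. The letter $c$ denotes a positive constant that may change from line to line.

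\subsection{Problem Statement}
Consider the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\dd x&=(Ax+B_1v+B_2u+b)\dd t+C\dd W+D\dd\tW, & x(0)&=x_0,\\
\dd y&=(Ex+Gv+\beta)\dd t+F\dd W, & y(0)&=0,
\end{aligned}\right.
\qquad z=\begin{pmatrix}Qx\\N_1u\end{pmatrix},
\end{equation}
with state $x\in\RR^n$, control $u\in\RR^s$, disturbance $v\in\RR^m$ and observation $y\in\RR^r$. The system of \cite{XYM} is the case $G=0$. The next three assumptions are those of \cite{XYM} and are in force throughout.

\begin{ass}\label{a1}
All coefficients in \eqref{sys} are deterministic, measurable and bounded on $[0,T]$.
\end{ass}
\begin{ass}\label{a2}
The matrix $F$ is invertible and $F^{-1}$ is bounded.
\end{ass}
\begin{ass}\label{a3}
$N_1^\top N_1=I_s$.
\end{ass}

Put
\[
H=FF^\top,\qquad \bar A=A-CF^{-1}E,\qquad \bar B=B_1-CF^{-1}G .
\]
For a solution $p$ of $\dot p=-\bar A^\top p$ and $\varepsilon>0$, define
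\[
\rho_p(t)=\int_0^t|\bar B^\top p|^2\dd\tau,\qquad
\mathcal E(p,\varepsilon)=\frac{\langle\Sigma_0p(0),p(0)\rangle}{\varepsilon}+\int_0^T\frac{|D^\top p|^2}{\varepsilon+\rho_p}\,\dd t .
\]
The following condition is assumed only where we say so.

\begin{ass}[Excitation]\label{a4}
For every such $p$ with $\rho_p(T)>0$, we have $\mathcal E(p,\varepsilon)\to\infty$ as $\varepsilon\downarrow0$.
\end{ass}

\begin{rmk}\label{exc}
The condition asks that each direction reached by the disturbance is also reached, early enough, by randomness hidden from the controller. Each of the following implies it:
\begin{enumerate}
\item[(i)] $\Sigma_0>0$;
\item[(ii)] $\bar B\bar B^\top\le c\,DD^\top$ on $[0,T]$;
\item[(iii)] $DD^\top\ge c^{-1}I_n$ on some interval $[0,\delta]$ with $\delta>0$.
\end{enumerate}
In case (i) the first term of $\mathcal E$ diverges. In case (ii) the integral is at least $c^{-1}\log(1+\rho_p(T)/\varepsilon)$. In case (iii) it diverges because $\rho_p(t)=O(t)$.
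\end{rmk}

The set of disturbances is $\mathcal V=L^2_{\mathbb F}$. For $v\in\mathcal V$, let $(x^v,y^v)$ solve \eqref{sys} with $u=0$, and let $\mathbb Y^v=\{\mathcal Y^v_t\}$ be the completed natural filtration of $y^v$. For a general control,
\begin{equation}\label{pur}
x=x^v+\chi^u,\qquad \dd y=\dd y^v+E\chi^u\dd t,\qquad\text{where }\ \dot\chi^u=A\chi^u+B_2u,\quad\chi^u(0)=0 .
\end{equation}
The controller can therefore compute $y^v$ from $y$ and its own past inputs, without knowing $v$. As is usual in separation theory \cite{Won}, we use this signal to avoid a circular definition of the available information.

A \emph{controller} is a progressively measurable map $\mu:[0,T]\times C([0,T];\RR^r)\to\RR^s$ such that $u=\mu(y^v)$ satisfies $\|u\|<\infty$ for every $v\in\mathcal V$. Let $\mathbb W$ be the law of $\int_0^\cdot F\dd W$. A Brownian motion plus an adapted drift with square-integrable paths has a law absolutely continuous with respect to Wiener measure \cite[Ch.~7]{LS}. Hence the law of every $y^v$ is absolutely continuous with respect to $\mathbb W$, and we identify controllers that agree $\dd t\otimes\mathbb W$-almost everywhere.

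Write $z^{\mu,v}$ for the output under $(\mu,v)$, and set
\[
L_\mu v=z^{\mu,v}-z^{\mu,0},\qquad \|L_\mu\|=\sup_{0\ne v\in\mathcal V}\frac{\|L_\mu v\|}{\|v\|},\qquad \gamma_*=\inf_\mu\|L_\mu\| .
\]
We call $\|L_\mu\|$ the gain of $\mu$, and we call a level $\gamma$ \emph{feasible} if $\gamma>\gamma_*$. A controller is \emph{affine} if $\mu(y)(t)=k_0(t)+\int_0^tk(t,\tau)\dd y(\tau)$ with deterministic square-integrable $k_0$ and $k$. In that case $L_\mu$ is a deterministic bounded linear operator on $L^2(0,T)$, applied path by path, and it does not depend on $x_0$ or on the noise coefficients.

Define the performance functionals
\[
J_1(u,v)=\gamma^2\|v\|^2-\|z\|^2,\qquad J_2(u,v)=\|z\|^2 ,
\]
and abbreviate $J_i(\mu(y^v),v)$ to $J_i(\mu,v)$.

\begin{defn}\label{def}
A controller $\mu^*$ and a disturbance $v^*\in\mathcal V$ \emph{solve the $H_2/H_\infty$ problem} at level $\gamma>0$ if $\|L_{\mu^*}\|<\gamma$ and the Nash inequalities
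\begin{align}
J_1(\mu^*,v^*)&\le J_1(\mu^*,v)&&\text{for all }v\in\mathcal V,\label{N1}\\
J_2(\mu^*,v^*)&\le J_2(u,v^*)&&\text{for all }u\in L^2_{\mathbb Y^{v^*}}\label{N2}
\end{align}
hold. The solution is called affine if $\mu^*$ is affine.
\end{defn}

We write $J=-J_1$ and $\theta=\gamma^{-2}$. For a fixed process $v$, the functionals $J$ and $J_2$ differ by a constant. Thus \eqref{N1} and \eqref{N2} imply
\begin{equation}\label{saddle}
J(\mu^*,v)\le J(\mu^*,v^*)\le J(\mu,v^*)\qquad\text{for all $\mu$ and $v$.}
\end{equation}

\section{Filtering Equation}\label{sec3}

In this section we construct an observer that does not use $v$, and determine when it produces the conditional mean. Put $M=\theta B_1B_1^\top-B_2B_2^\top$ and consider the state-feedback $H_\infty$ equations
\begin{align}
\dot P+PA+A^\top P+Q^\top Q+PMP&=0,& P(T)&=0,\label{P}\\
\dot\eta+(A+MP)^\top\eta+Pb&=0,&\eta(T)&=0.\label{eta}
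\end{align}
Suppose for now that \eqref{P} is solvable. Lemma \ref{Pexists} shows that this is so at every feasible level. For a bounded measurable gain $K:[0,T]\to\RR^{n\times r}$, define
\begin{equation}\label{obs}
\left\{
\begin{aligned}
\dd\hx&=(A\hx+B_1\hv+B_2u+b)\dd t+(CF^{-1}+K)\dd I,\qquad\hx(0)=\hx_0,\\
\dd I&=\dd y-(E\hx+G\hv+\beta)\dd t,\qquad I(0)=0,\\
u&=-B_2^\top(P\hx+\eta),\qquad \hv=\theta B_1^\top(P\hx+\eta).
\end{aligned}\right.
\end{equation}
By \eqref{pur}, the pair $(\hx,\chi^u)$ solves a linear equation driven by $y^v$. Hence $\hx$ is $\mathbb Y^v$-adapted, and \eqref{obs} defines an affine controller, which we denote by $\mu_K$. With
\[
A_K=\bar A-KE,\qquad B_K=\bar B-KG,\qquad N_K=DD^\top+KHK^\top,
\]
the error $\tx=x-\hx$ satisfies
\begin{equation}\label{err}
\dd\tx=\big(A_K\tx+B_K(v-\hv)\big)\dd t-KF\dd W+D\dd\tW,\qquad\tx(0)=x_0-\hx_0 .
\end{equation}

\begin{lem}\label{filter}
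Let $\Theta$ be a bounded deterministic matrix function, and let $v\in\mathcal V$ be the process generated by \eqref{sys}, \eqref{obs} and $v=\hv+\Theta\tx$. The covariance $\Sigma$ of $\tx$ solves
\[
\dot\Sigma=(A_K+B_K\Theta)\Sigma+\Sigma(A_K+B_K\Theta)^\top+N_K,\qquad\Sigma(0)=\Sigma_0 .
\]
If $KH=\Sigma(E+G\Theta)^\top$, then $\tx(t)$ is centered and independent of $\mathcal Y^v_t$. In particular, $\hx(t)=\EE[x(t)\mid\mathcal Y^v_t]$.
\end{lem}

\begin{proof}
Put $\mathcal A=A_K+B_K\Theta$. The drift in \eqref{err} is $\mathcal A\tx$, which gives the equation for $\Sigma$. Also $\dd I=(E+G\Theta)\tx\,\dd t+F\dd W$, so $(\tx,I)$ is a centered Gaussian process. By It\^o's formula, $\Xi=\EE[\tx I^\top]$ satisfies
\[
\dot\Xi=\mathcal A\Xi+\Sigma(E+G\Theta)^\top-KH=\mathcal A\Xi,\qquad\Xi(0)=0 ,
\]
and so $\Xi=0$. For $t\ge\tau$, the function $t\mapsto\EE[\tx(t)I(\tau)^\top]$ solves the same homogeneous equation and vanishes at $t=\tau$. Therefore $\tx(t)$ is independent of $\{I(\tau):\tau\le t\}$. Finally, $\hx$, $\hv$ and $\chi^u$ are adapted to $I$, and $\dd y^v=\dd I+(E(\hx-\chi^u)+G\hv+\beta)\dd t$. Thus $y^v$ is adapted to $I$ as well.
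\end{proof}

\section{Bounded Real Lemmas with Partial Observation}\label{sec4}

This section relates the gain bound to Riccati equations. We begin with the classical conjugate point argument (see \cite{LAKG}), in a form that covers nonlinear controllers.

\begin{lem}\label{Pexists}
Let $\gamma>\gamma_*$. For each $\vartheta\in[0,\theta]$, equations \eqref{P} and \eqref{eta} with $\vartheta$ in place of $\theta$ are solvable. Their solutions are jointly continuous in $(\vartheta,t)$.
\end{lem}

\begin{proof}
Form $M$ with $\vartheta$ and solve
\[
\dot X=AX+MY,\quad\dot Y=-Q^\top QX-A^\top Y,\qquad X(T)=I_n,\quad Y(T)=0 .
\]
It suffices to show that $X(t)$ is always invertible, since then $P=YX^{-1}$. Suppose that $X(\tau)a=0$ with $a\ne0$. On $[\tau,T]$ put $\xi=Xa$, $\psi=Ya$, $u_0=-B_2^\top\psi$ and $v_0=\vartheta B_1^\top\psi$, and extend $v_0$ by zero to $[0,\tau)$. Integrating the derivative of $\langle\xi,\psi\rangle$ gives
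\begin{equation}\label{conj}
\int_\tau^T\big(|Q\xi|^2+|u_0|^2\big)\dd t=\vartheta\int_\tau^T|B_1^\top\psi|^2\dd t .
\end{equation}
If the right side were zero, we would get $Q\xi=0$, then $\psi=0$, and then $\xi=0$, contrary to $\xi(T)=a$. Hence $\vartheta>0$, $v_0\ne0$, and the right side equals $\vartheta^{-1}\|v_0\|^2$.

For $u\in L^2(\tau,T)$, let $\dot\xi_1=A\xi_1+B_1v_0+B_2u$ with $\xi_1(\tau)=0$. Integrating the derivative of $\langle\xi_1-\xi,\psi\rangle$ shows that $(Q(\xi_1-\xi),u-u_0)$ is orthogonal to $(Q\xi,u_0)$ in $L^2(\tau,T)$. By \eqref{conj},
\[
\int_\tau^T\big(|Q\xi_1|^2+|u|^2\big)\dd t\ge\vartheta^{-1}\|v_0\|^2\ge\gamma^2\|v_0\|^2 .
\]
For any controller $\mu$, the difference $u=\mu(y^{v_0})-\mu(y^0)$ vanishes before $\tau$. Applying the last inequality to each of its paths gives $\|L_\mu v_0\|\ge\gamma\|v_0\|$. This contradicts $\gamma>\gamma_*$.
\end{proof}

For the error equation \eqref{err}, introduce the indefinite Riccati equation
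\begin{equation}\label{Pi}
\dot\Pi+\Pi A_K+A_K^\top\Pi-PMP+\theta S^\top S=0,\quad\Pi(T)=0,\qquad\text{where }S=B_1^\top P+B_K^\top\Pi .
\end{equation}
With $\widetilde A_K=A_K+\theta B_KB_1^\top P$, it can be written as
\begin{equation}\label{Pi2}
\dot\Pi+\Pi\widetilde A_K+\widetilde A_K^\top\Pi+PB_2B_2^\top P+\theta\Pi B_KB_K^\top\Pi=0 .
\end{equation}
Every solution is therefore positive semidefinite. Define
\begin{align*}
j_\theta&=\EE\langle P(0)x_0,x_0\rangle+2\langle\eta(0),\hx_0\rangle+\int_0^T\big\{\langle M\eta+2b,\eta\rangle+\tr\big(P(CC^\top+DD^\top)\big)\big\}\dd t,\\
\Lambda&=\tr(\Pi(0)\Sigma_0)+\int_0^T\tr(\Pi N_K)\dd t\ \ge0 .
\end{align*}

\begin{lem}\label{brl}
If \eqref{P} is solvable, then for all $u,v\in L^2_{\mathbb F}$,
\begin{equation}\label{sq1}
J(u,v)=j_\theta+\|u+B_2^\top(Px+\eta)\|^2-\gamma^2\|v-\theta B_1^\top(Px+\eta)\|^2 .
\end{equation}
If \eqref{Pi} is also solvable, then $\|L_{\mu_K}\|<\gamma$, and for all $v\in\mathcal V$,
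\begin{equation}\label{sq2}
J(\mu_K,v)=j_\theta+\Lambda-\gamma^2\|v-\hv-\theta S\tx\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $\psi=Px+\eta$. By \eqref{P} and \eqref{eta}, the drift of $\langle Px+2\eta,x\rangle$ is
\[
-|Qx|^2-\langle M\psi,\psi\rangle+2\langle\psi,B_1v+B_2u\rangle+\langle M\eta+2b,\eta\rangle+\tr\big(P(CC^\top+DD^\top)\big).
\]
Adding $|z|^2-\gamma^2|v|^2$, integrating and taking expectations gives \eqref{sq1}.

Under $\mu_K$, put $w=v-\hv$. The integrand of the last two terms of \eqref{sq1} becomes
\[
-\langle PMP\tx,\tx\rangle+2\langle w,B_1^\top P\tx\rangle-\gamma^2|w|^2 .
\]
By \eqref{err} and \eqref{Pi}, the drift of $\langle\Pi\tx,\tx\rangle$ is
\[
\langle PMP\tx,\tx\rangle-\theta|S\tx|^2+2\langle w,B_K^\top\Pi\tx\rangle+\tr(\Pi N_K).
\]
These two expressions add up to $\tr(\Pi N_K)-\gamma^2|w-\theta S\tx|^2$, which proves \eqref{sq2}.

Let $\Delta\hx$ and $\Delta\tx$ be the differences between the trajectories under $v$ and under $0$. They satisfy the same equations with zero initial values and without affine or Brownian terms. The same computation gives
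\[
\|L_{\mu_K}v\|^2=\gamma^2\|v\|^2-\gamma^2\|w_1\|^2,\qquad w_1=v-\theta B_1^\top P\Delta\hx-\theta S\Delta\tx .
\]
After $v$ is eliminated, $(\Delta\hx,\Delta\tx)$ solves a linear differential equation driven by $w_1$. Hence $\|v\|\le c\|w_1\|$, and $\|L_{\mu_K}\|<\gamma$.
\end{proof}

The next lemma is the main estimate of the paper. Its bound does not depend on the size of $K$.

\begin{lem}\label{key}
Let Assumption \ref{a4} hold. For each $R>0$ there is $R'>0$ with the following property. If $K$ is any bounded gain, $\Pi$ solves \eqref{Pi}, and each of $\theta$, $\sup_t|P(t)|$ and $\Lambda$ is at most $R$, then $\sup_t|\Pi(t)|\le R'$.
\end{lem}

\begin{proof}
In this proof $c$ depends only on $R$ and on the data of \eqref{sys}. Put $\kappa=\tr(K^\top\Pi K)$. Since $H^{-1}$ is bounded and $\Lambda\le R$,
\begin{equation}\label{int}
\tr(\Pi(0)\Sigma_0)+\int_0^T\big\{\tr(D^\top\Pi D)+\kappa\big\}\dd t\le c .
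\end{equation}

\emph{Step 1: $\Pi$ is bounded in the directions already excited.} Let
\begin{equation}\label{Gam}
\dot\Gamma=\bar A\Gamma+\Gamma\bar A^\top+DD^\top,\qquad\Gamma(0)=\Sigma_0 ,
\end{equation}
and put $f=\tr(\Pi\Gamma)\ge0$. By \eqref{Pi},
\[
\dot f=\tr(D^\top\Pi D)+2\tr(\Pi KE\Gamma)+\tr(PMP\Gamma)-\theta\tr(S\Gamma S^\top).
\]
The last term is nonpositive. Since $\Gamma E^\top E\Gamma\le c\Gamma$, we also have
\[
2\tr(\Pi KE\Gamma)\le\kappa+\tr(\Pi\Gamma E^\top E\Gamma)\le\kappa+cf .
\]
Gronwall's inequality and \eqref{int} give
\begin{equation}\label{step1}
\tr(\Pi(t)\Gamma(t))\le c,\qquad0\le t\le T .
\end{equation}

\emph{Step 2: a large eigenvalue of $\Pi$ persists forward in time.} Let $\dot p=-\bar A^\top p$, and put
\[
\xi=(I_n+\Pi)^{-1}p,\qquad h=\langle p,\xi\rangle=|\xi|^2+\langle\Pi\xi,\xi\rangle .
\]
Then $\dot h=2\langle\dot p,\xi\rangle-\langle\dot\Pi\xi,\xi\rangle$. Using \eqref{Pi} and $\Pi\xi=p-\xi$, we obtain
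\[
\dot h=-2\langle\xi,\bar A\xi\rangle-2\langle K^\top\Pi\xi,E\xi\rangle-\langle PMP\xi,\xi\rangle
+\theta\big|B_1^\top P\xi+\bar B^\top(p-\xi)-G^\top K^\top\Pi\xi\big|^2 .
\]
Now $|\xi|^2\le h$ and $|K^\top\Pi\xi|^2\le\kappa h$, so that $\dot h\le c|\bar B^\top p|^2+c(1+\kappa)h$. By \eqref{int} and Gronwall's inequality,
\begin{equation}\label{step2}
h(t)\le c\big(h(\tau)+\rho_p(t)\big),\qquad0\le\tau\le t\le T .
\end{equation}

\emph{Step 3: consequences for an eigenvector.} Suppose that $\Pi(\tau)$ has the eigenvalue $1/\varepsilon>0$. Choose $p$ so that $p(\tau)$ is a corresponding unit eigenvector. Then $h(\tau)\le\varepsilon$, while $h(T)=|p(T)|^2\ge c^{-1}$. Hence \eqref{step2} gives
\begin{equation}\label{reach}
\varepsilon+\rho_p(T)\ge c^{-1}.
\end{equation}
For $t\ge\tau$, the Cauchy--Schwarz inequality and \eqref{step2} give
\[
|D^\top p|^2\le h\,\tr\big(D^\top(I_n+\Pi)D\big)\le c\,(\varepsilon+\rho_p)\tr\big(D^\top(I_n+\Pi)D\big).
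\]
For the interval $[0,\tau]$, \eqref{Gam} and \eqref{step1} give
\[
\langle\Sigma_0p(0),p(0)\rangle+\int_0^\tau|D^\top p|^2\dd t=\langle\Gamma(\tau)p(\tau),p(\tau)\rangle\le\varepsilon\tr(\Pi(\tau)\Gamma(\tau))\le c\,\varepsilon .
\]
Together with \eqref{int}, these two bounds yield
\begin{equation}\label{Ebound}
\mathcal E(p,\varepsilon)\le c .
\end{equation}

\emph{Step 4: conclusion.} If no $R'$ exists, Step 3 produces $\varepsilon_i\to0$ and solutions $p_i$, each of unit length at some time, that satisfy \eqref{reach} and \eqref{Ebound}. The $p_i$ form a bounded set in a finite-dimensional space, so a subsequence converges uniformly to a solution $p$. By \eqref{reach}, $\rho_p(T)>0$. Since $\mathcal E$ is nonincreasing in its second argument, for each fixed $\varepsilon>0$ we have
\[
\mathcal E(p,\varepsilon)=\lim_i\mathcal E(p_i,\varepsilon)\le\limsup_i\mathcal E(p_i,\varepsilon_i)\le c .
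\]
This contradicts Assumption \ref{a4}.
\end{proof}

\section{The Solution of the $H_2/H_\infty$ Control Problem}\label{sec5}

Lemmas \ref{filter} and \ref{brl} lead to the forward--backward system
\begin{equation}\label{FB}
\left\{
\begin{aligned}
&\dot\Pi+\Pi A_K+A_K^\top\Pi-PMP+\theta S^\top S=0,&&\Pi(T)=0,\\
&\dot\Sigma=(A_K+\theta B_KS)\Sigma+\Sigma(A_K+\theta B_KS)^\top+N_K,&&\Sigma(0)=\Sigma_0,\\
&KH=\Sigma(E+\theta GS)^\top,&&S=B_1^\top P+B_K^\top\Pi .
\end{aligned}\right.
\end{equation}
We say that \emph{the Riccati system is solvable} if \eqref{P} has a solution $P$ and \eqref{FB} has a solution $(\Pi,\Sigma,K)$ with $K$ bounded and measurable. Then $\Pi\ge0$ and $\Sigma\ge0$. When $G=0$, the last line gives $K=\Sigma E^\top H^{-1}$. The general case is covered by the next lemma.

\begin{lem}\label{gain}
For $\theta\ge0$ and positive semidefinite $\Pi$ and $\Sigma$, the last line of \eqref{FB} has a unique solution $K=\mathcal K(t,\theta,P,\Pi,\Sigma)$. On bounded sets of such arguments, $\mathcal K$ is bounded and Lipschitz in $(\theta,P,\Pi,\Sigma)$, uniformly in $t$.
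\end{lem}

\begin{proof}
The equation is
\[
K+\theta(\Sigma\Pi)K(GG^\top H^{-1})=\Sigma\big[E^\top+\theta(PB_1+\Pi\bar B)G^\top\big]H^{-1}.
\]
Each of $\Sigma\Pi$ and $GG^\top H^{-1}$ is a product of two positive semidefinite matrices, so their eigenvalues $a_i$ and $a'_l$ are nonnegative. The linear map of $K$ on the left has the eigenvalues $1+\theta a_ia'_l$. Its determinant is thus at least one, and Cramer's rule gives the result.
\end{proof}

We first prove sufficiency and uniqueness. Assumption \ref{a4} is not needed for this.

\begin{thm}\label{ver}
Suppose that the Riccati system is solvable at level $\gamma$. Let $v^*$ be the process generated by \eqref{sys}, \eqref{obs} and
\begin{equation}\label{vstar}
v^*=\hv+\theta S\tx=\gamma^{-2}\big[B_1^\top(Px+\eta)+B_K^\top\Pi(x-\hx)\big].
\end{equation}
Then the following statements hold.
\begin{enumerate}
\item[(i)] The pair $(\mu_K,v^*)$ solves the $H_2/H_\infty$ problem, and along it $\hx(t)=\EE[x(t)\mid\mathcal Y_t^{v^*}]$.
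\item[(ii)] The controller $\mu_K$ is the only controller, affine or not, that satisfies
\begin{equation}\label{guar}
\|z^{\mu,v}\|^2\le j_\theta+\Lambda+\gamma^2\|v\|^2\qquad\text{for all }v\in\mathcal V .
\end{equation}
No controller satisfies this with a smaller constant in place of $j_\theta+\Lambda$.
\item[(iii)] No other pair satisfies \eqref{N1} and \eqref{N2}, and the solution of the Riccati system is unique.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Lemma \ref{brl} gives $\|L_{\mu_K}\|<\gamma$. By \eqref{sq2}, $J(\mu_K,v)\le j_\theta+\Lambda$, with equality exactly when $v=\hv+\theta S\tx$ along its own trajectory. By uniqueness for linear stochastic differential equations, this means $v=v^*$. Thus \eqref{N1} holds. Lemma \ref{filter} with $\Theta=\theta S$ identifies $\hx$ and shows that $\tx$ is orthogonal to $L^2_{\mathbb Y^{v^*}}$.

Let $u^*=\mu_K(y^{v^*})$ and $\delta\in L^2_{\mathbb Y^{v^*}}$. Replacing $u^*$ by $u^*+\delta$ adds $\chi^\delta$ to the state. With $\tx$ the error under $(u^*,v^*)$, identity \eqref{sq1} gives
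\[
J(u^*+\delta,v^*)=j_\theta+\|B_2^\top P\tx+\delta+B_2^\top P\chi^\delta\|^2-\theta\|B_K^\top\Pi\tx-B_1^\top P\chi^\delta\|^2 .
\]
Both $\delta$ and $\chi^\delta$ are $\mathbb Y^{v^*}$-adapted, so the terms linear in $\delta$ vanish. The same is then true of $J_2=J+\gamma^2\|v^*\|^2$, whose quadratic part can be read from its definition. Hence
\begin{equation}\label{strict}
J_2(u^*+\delta,v^*)=J_2(u^*,v^*)+\|Q\chi^\delta\|^2+\|\delta\|^2 ,
\end{equation}
which proves \eqref{N2}.

(ii) By \eqref{sq2}, $\mu_K$ satisfies \eqref{guar}, with equality at $v^*$. Suppose that a controller $\mu$ has $J(\mu,v^*)\le j_\theta+\Lambda$. Then \eqref{strict} forces $\mu(y^{v^*})=u^*$. The law of $y^{v^*}$ is Gaussian and absolutely continuous with respect to $\mathbb W$. Two Gaussian measures are either equivalent or singular (the Feldman--H\'ajek theorem), so this law is equivalent to $\mathbb W$. Hence $\mu=\mu_K$.

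(iii) If $(\mu',v')$ also satisfies the Nash inequalities, then \eqref{saddle} for both pairs gives
\[
J(\mu_K,v')\le J(\mu_K,v^*)\le J(\mu',v^*)\le J(\mu',v')\le J(\mu_K,v').
\]
All these numbers are equal. So $v'=v^*$ by the proof of (i), and $\mu'=\mu_K$ by the proof of (ii). Two solutions of the Riccati system therefore give the same state, the same conditional mean and the same error $\tx$. The covariance of $\tx$ determines $\Sigma$, its covariation with $W$ determines $K$ almost everywhere, and $K$ determines $\Pi$.
\end{proof}

We now state the main result.

\begin{thm}\label{main}
Let Assumptions \ref{a1}--\ref{a4} hold and let $\gamma>0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\gamma>\gamma_*$, that is, some controller has gain less than $\gamma$;
\item[(b)] the Riccati system \eqref{P}, \eqref{FB} is solvable;
\item[(c)] the $H_2/H_\infty$ problem of Definition \ref{def} has a solution.
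\end{enumerate}
In that case the solutions in (b) and (c) are unique. The latter consists of the $n$-dimensional observer \eqref{obs} and the disturbance \eqref{vstar}.
\end{thm}

\begin{proof}
Theorem \ref{ver} gives (b)$\Rightarrow$(c) and uniqueness, and (c)$\Rightarrow$(a) holds by definition. To prove (a)$\Rightarrow$(b), we use the Leray--Schauder theorem \cite[Theorem 11.6]{GT} in the following form. Let $\mathcal B$ be a Banach space, and let $\mathcal T:\mathcal B\times[0,1]\to\mathcal B$ be continuous and map bounded sets to relatively compact sets. If $\mathcal T(\cdot,0)$ is constant and the fixed points of the maps $\mathcal T(\cdot,\sigma)$ are bounded uniformly in $\sigma$, then $\mathcal T(\cdot,1)$ has a fixed point.

\emph{Step 1: the homotopy.} Let $\mathcal B=C([0,T];\mathbb S^n)^2$. For $\sigma\in[0,1]$ put
\[
\lambda=\min(2\sigma,1),\qquad\vartheta=\theta\max(2\sigma-1,0),
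\]
and let $P$ be the solution of \eqref{P} with parameter $\vartheta$, given by Lemma \ref{Pexists}. For $(\Pi,\Sigma)\in\mathcal B$, let $\Pi_+$ and $\Sigma_+$ be the pointwise projections onto the positive semidefinite cone. Set
\[
K=\lambda\,\mathcal K(t,\vartheta,P,\Pi_+,\Sigma_+),\qquad\widetilde A=A_K+\vartheta B_KB_1^\top P,\qquad\mathcal A=\widetilde A+\vartheta B_KB_K^\top\Pi_+ .
\]
Define $\mathcal T(\Pi,\Sigma,\sigma)=(\Pi_1,\Sigma_1)$ by the linear equations
\begin{align*}
-\dot\Pi_1&=\Pi_1\widetilde A+\widetilde A^\top\Pi_1+PB_2B_2^\top P+\vartheta\Pi_+B_KB_K^\top\Pi_+,&\Pi_1(T)&=0,\\
\dot\Sigma_1&=\mathcal A\Sigma_1+\Sigma_1\mathcal A^\top+N_K,&\Sigma_1(0)&=\Sigma_0 .
\end{align*}
By Lemmas \ref{Pexists} and \ref{gain}, $\mathcal T$ is continuous and maps bounded sets to bounded sets of uniformly Lipschitz functions, which are relatively compact. At $\sigma=0$ we have $K=0$ and $\vartheta=0$, so the map is constant. The values of $\mathcal T$ are positive semidefinite, and thus the projections have no effect at a fixed point. By \eqref{Pi2}, a fixed point with $\sigma>1/2$ solves \eqref{FB} at the level $\vartheta^{-1/2}\ge\gamma$.

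At a fixed point with $\sigma\le1/2$, we have $K=\lambda\Sigma E^\top H^{-1}$ and
\[
\dot\Sigma=\bar A\Sigma+\Sigma\bar A^\top+DD^\top-(2\lambda-\lambda^2)\Sigma E^\top H^{-1}E\Sigma .
\]
Hence $0\le\Sigma\le\Gamma$, with $\Gamma$ as in \eqref{Gam}, and $\Pi$ solves a linear equation with uniformly bounded coefficients. These fixed points are uniformly bounded.

\emph{Step 2: bounds on $\Lambda$ and $\Sigma$ for $\sigma>1/2$.} Fix a controller $\mu^0$ with gain $g<\gamma$, and put $a=\|z^{\mu^0,0}\|$. By Theorem \ref{ver}, a fixed point gives a solution $(\mu_K,v^*)$ at level $\vartheta^{-1/2}$. Applying \eqref{N2} with $u=\mu^0(y^{v^*})$, we get
\begin{equation}\label{apriori}
j_\vartheta+\Lambda=\|z^{\mu_K,v^*}\|^2-\vartheta^{-1}\|v^*\|^2\le(a+g\|v^*\|)^2-\gamma^2\|v^*\|^2 .
\end{equation}
The numbers $j_\vartheta$ are bounded for $\vartheta\in[0,\theta]$, and $\Lambda\ge0$. Since $g<\gamma$, \eqref{apriori} bounds both $\|v^*\|$ and $\Lambda$, uniformly over these fixed points. By Lemma \ref{filter}, the decomposition $x^{v^*}(t)=\tx(t)+(\hx(t)-\chi^{u^*}(t))$ is orthogonal. Therefore
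\[
\tr\Sigma(t)\le\EE|x^{v^*}(t)|^2\le c(1+\|v^*\|^2)\le c .
\]

\emph{Step 3: bound on $\Pi$ for $\sigma>1/2$.} The quantities $\vartheta$, $P$ and $\Lambda$ are uniformly bounded, so Lemma \ref{key} bounds $\Pi$ uniformly. The Leray--Schauder theorem now gives a fixed point at $\sigma=1$, which proves (b).
\end{proof}

\begin{rmk}
Under Assumption \ref{a4}, Theorem \ref{main} shows that $\gamma_*$ is also the infimum of the gain over linear observer-based controllers. It is thus the optimal level of the deterministic finite-horizon output-feedback $H_\infty$ problem. When $GG^\top$ is uniformly positive definite, (a) can be tested by the standard Riccati conditions of that theory \cite{LAKG}.
\end{rmk}

Next we prove a converse of Theorem \ref{ver} that needs no excitation.

\begin{thm}\label{nec}
Under Assumptions \ref{a1}--\ref{a3}, the $H_2/H_\infty$ problem has an affine solution at level $\gamma$ if and only if the Riccati system is solvable at that level.
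\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{ver}. Conversely, let $(\mu,v^\circ)$ be an affine solution, and put $J^\circ=J(\mu,v^\circ)$ and $g=\|L_\mu\|<\gamma$. On a product space, adjoin to $\mathcal F_0$ an independent standard Gaussian vector $\zeta\in\RR^n$. For $\varepsilon\in(0,1]$, replace $x_0$ by $x_0+\sqrt\varepsilon\,\zeta$. The perturbed system satisfies Assumption \ref{a4}, and the affine controller $\mu$ still has gain $g$. Theorem \ref{main} gives a solution $(\Pi_\varepsilon,\Sigma_\varepsilon,K_\varepsilon)$ of \eqref{FB} with $\Sigma_\varepsilon(0)=\Sigma_0+\varepsilon I_n$. Let $J_\varepsilon$ be the equilibrium value of $J$ in the perturbed system. We bound it from both sides.

Write a disturbance of the perturbed system as $v=v_1+v_2$, where $v_1\in\mathcal V$ is its mean over $\zeta$. Since $\mu$ is affine, the output under $(\mu,v)$ is $z^{\mu,v_1}+\sqrt\varepsilon Z\zeta+L_\mu v_2$ for a deterministic square-integrable matrix function $Z$. The last two terms have zero mean over $\zeta$. The perturbed payoff of $(\mu,v)$ therefore equals
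\[
J(\mu,v_1)+\|\sqrt\varepsilon Z\zeta+L_\mu v_2\|^2-\gamma^2\|v_2\|^2
\le J^\circ+\big(\sqrt\varepsilon\|Z\|+g\|v_2\|\big)^2-\gamma^2\|v_2\|^2\le J^\circ+c\,\varepsilon .
\]
By \eqref{saddle} for the perturbed system, $J_\varepsilon\le J^\circ+c\,\varepsilon$. On the other hand, \eqref{saddle} and \eqref{sq2} for the original system give
\[
J^\circ\le J(\mu_{K_\varepsilon},v^\circ)\le J_\varepsilon-\varepsilon\tr\big(P(0)+\Pi_\varepsilon(0)\big).
\]
Hence $\tr\Pi_\varepsilon(0)\le c$.

Step 2 of the previous proof, with $\mu^0=\mu$, bounds $\Sigma_\varepsilon$ and the corresponding $\Lambda$ uniformly in $\varepsilon$. It follows that
\[
\tr\big(\Pi_\varepsilon(0)(\Sigma_0+I_n)\big)+\int_0^T\tr(\Pi_\varepsilon N_{K_\varepsilon})\dd t\le c .
\]
Equation \eqref{Pi} does not involve the initial covariance. We may thus apply Lemma \ref{key} with the fixed covariance $\Sigma_0+I_n$, and conclude that $\Pi_\varepsilon$ is uniformly bounded. By Lemma \ref{gain}, so are $K_\varepsilon$, $\dot\Pi_\varepsilon$ and $\dot\Sigma_\varepsilon$. Along some sequence $\varepsilon\to0$, the pair $(\Pi_\varepsilon,\Sigma_\varepsilon)$ converges uniformly, and then so does $K_\varepsilon$. The limit solves \eqref{FB}.
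\end{proof}

We finish the section by returning to the information pattern of \cite{XYM}. There $G=0$, both inputs are adapted to the observation (we take them in $L^2_{\mathbb Y^0}$), and $\hx$ is the ordinary Kalman filter driven by the true $u$ and $v$. Strategies have the form $u=U\hx+U_0$ and $v=V\hx+V_0$, where we take $U,V$ bounded and deterministic and $U_0,V_0\in L^2_{\mathbb Y^0}$. This case needs only the classical zero-sum argument, and we record it for comparison.

\begin{prop}\label{measured}
In this setting, and for a given initial state, the following are equivalent: some pair of strategies satisfies the gain bound and the two Nash inequalities of \cite{XYM}; equation \eqref{P} is solvable.
\end{prop}

\begin{proof}
The proof of Lemma \ref{Pexists} uses only that a deterministic disturbance vanishing before $\tau$ leaves the control unchanged before $\tau$. So the gain bound implies that \eqref{P} is solvable.

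Conversely, the Kalman error does not depend on the inputs and is orthogonal to $L^2_{\mathbb Y^0}$. Hence \eqref{sq1} holds with $\hx$ in place of $x$ and with a different constant. Let $(u^*,v^*)$ be the processes that make both squares vanish, and take
\[
(U,U_0;V,V_0)=(-B_2^\top P,-B_2^\top\eta;\,0,v^*).
\]
The inequality for $J_1$ is immediate, and the gain bound follows as in Lemma \ref{brl}. Since both squares vanish at $(u^*,v^*)$, the function $\delta\mapsto J_2(u^*+\delta,v^*)$ has no linear term. This gives \eqref{strict}.
\end{proof}

Here $V_0$ depends on the initial state. Proposition \ref{measured} therefore does not conflict with the necessity of the cross-coupled equations \cite[Theorem 13]{XYM} when a single tuple $(U,U_0;V,V_0)$ must serve all initial states.

\section{Examples}\label{sec6}

\subsection{Comparison with the Cross-Coupled Equations}
Take a scalar system with $A=C=G=b=\beta=0$ and $B_1=B_2=D=F=Q=N_1=1$. Assumption \ref{a4} holds. Write $X=-P_1$ and $Y=P_2$ for the unknowns of \cite{XYM}, and let a prime denote the derivative with respect to $T-t$. Their cross-coupled equations, which do not contain $E$, read
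\begin{equation}\label{cc}
X'=1+Y^2-2XY+\theta X^2,\qquad Y'=1+2\theta XY-Y^2,
\end{equation}
with $X=Y=0$ at $t=T$. Put $\Delta=Y-X$.

\emph{Equations \eqref{cc} can be solvable at an infeasible level.} Let $E=0$ and $\gamma=2$. The first equation gives $X\ge0$, and $\Delta'=\theta X^2+2(\theta X-Y)\Delta$ gives $\Delta\ge0$. Then $Y'\le1-Y^2/2$, so \eqref{cc} is solvable for every $T$. But $y^v$ does not depend on $v$. Every controller thus has the gain of the integration operator on $L^2(0,T)$, and $\gamma_*=2T/\pi>2$ for $T>\pi$.

\emph{Equations \eqref{cc} can be unsolvable at a feasible level.} Let $E=1$ and $\gamma=1$. Then $X'=1+\Delta^2$ and $\Delta'=X^2-2\Delta^2$. The function $q=X+\Delta/3$ satisfies
\[
q'=1+\tfrac13(X^2+\Delta^2)\ge1+\tfrac3{10}q^2 .
\]
The solution therefore escapes within time $\frac\pi2\sqrt{10/3}<3$, and \cite[Theorem 12]{XYM} does not apply when $T\ge3$.

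Nevertheless $\gamma_*<1$ for every $T$. Indeed, \eqref{P} has the solution $P=T-t$. As in Lemma \ref{brl}, the state feedback $u=-Px$ has gain less than one. Its response to $v$ has the form $u=\mathcal R\phi$, where $\phi=\int_0^\cdot v\,\dd\tau$ and $\mathcal R$ is a bounded causal operator. Let $\mathcal S_\delta$ be the average over the preceding time interval of length $\delta$. The operator $\mathcal R\mathcal S_\delta$ is causal and Hilbert--Schmidt, so its kernel defines an affine controller. Since $\dd(y^v-y^0)=\phi\,\dd t$, the response of this controller is $\mathcal R\mathcal S_\delta\phi$. The map $v\mapsto\phi$ is compact, and $\mathcal S_\delta$ tends strongly to the identity as $\delta\downarrow0$. Hence the gain is less than one for small $\delta$. Theorem \ref{main} now gives a unique solution at $\gamma=1$ on every horizon, even though the disturbance is not measured.

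\subsection{Sharpness of the Excitation Condition}

\begin{prop}\label{sharp}
Let $A$, $B_1$ and $D$ be constant, and let $C$, $G$, $b$, $\beta$ and $\Sigma_0$ vanish. The following are equivalent:
\begin{enumerate}
\item[(i)] $\ran B_1\subseteq\ran D$;
\item[(ii)] Assumption \ref{a4} holds;
\item[(iii)] for all $B_2,Q,N_1,E,F$ satisfying Assumptions \ref{a1}--\ref{a3}, possibly time-varying and of any compatible dimensions, the $H_2/H_\infty$ problem has an affine solution at every level $\gamma>\gamma_*$.
\end{enumerate}
\end{prop}

\begin{proof}
Remark \ref{exc} gives (i)$\Rightarrow$(ii), and Theorem \ref{main} gives (ii)$\Rightarrow$(iii). Suppose that (i) fails. Choose $p_0$ with $D^\top p_0=0$ and $B_1^\top p_0\ne0$. Put $p(t)=e^{-A^\top t}p_0$ and $\rho=\rho_p$. Then $|D^\top p|\le ct$ and $\rho\ge t/c$ on $[0,T]$. Take $Q=E=p^\top$, $B_2=p/|p|^2$, $N_1=1$ and a constant scalar $F>0$. In terms of $\xi=\langle p,x\rangle$, the problem is that of the scalar system
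\[
\dd\xi=(p^\top B_1v+u)\dd t+p^\top D\dd\tW,\qquad\dd y=\xi\,\dd t+F\dd W,\qquad z=(\xi,u).
\]

\emph{Step 1: a feasible level below the open-loop gain.} Let $\mathcal Gv=\int_0^\cdot p^\top B_1v\,\dd\tau$ and $\gamma_0=\|\mathcal G\|$, and let $\mathcal I$ denote integration from $0$. The gain of the controller $u=-\delta y^v$ does not depend on $F$. With $\phi=\mathcal Gv$, this controller gives
\[
\|L_\mu v\|^2=\|\phi\|^2-2\delta\langle\phi,\mathcal I^2\phi\rangle+O(\delta^2)\|v\|^2 .
\]
The compact operator $\mathcal G\mathcal G^*$ has the almost everywhere positive kernel $\rho(\min(t,\tau))$. By the Perron--Jentzsch theorem, its largest eigenvalue $\gamma_0^2$ is simple and has a positive eigenfunction $\phi$. For this function $\langle\phi,\mathcal I^2\phi\rangle>0$. First-order perturbation of a simple isolated eigenvalue shows that the gain $g$ is less than $\gamma_0$ for some small $\delta>0$. Fix $\gamma\in(g,\gamma_0)$. Then $\gamma>\gamma_*$ for every $F$.

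\emph{Step 2: the equilibrium filter gain is small for large $F$.} Suppose that (iii) holds. By Theorem \ref{nec}, the scalar Riccati system is solvable at level $\gamma$ for every $F$. With $X=P+\Pi$, it gives
\[
-\dot X=1-2K\Pi+\theta\dot\rho X^2,\qquad\dot\Sigma=2\theta\dot\rho X\Sigma+|D^\top p|^2-F^2K^2,\qquad K=\Sigma/F^2 .
\]
Here $\Sigma(0)=0$, $K\ge0$ is continuous, and $X>\Pi\ge0$ on $[0,T)$.

Consider an initial interval on which $K\le1$. There $\frac{\dd}{\dd t}X^{-1}\ge\theta\dot\rho-2X^{-1}$, so $\theta X\le e^{2t}/\rho$. Consequently
\[
\frac{\dd}{\dd t}\frac{\Sigma}{\rho^2}\le2(e^{2t}-1)\frac{\dot\rho}{\rho}\,\frac{\Sigma}{\rho^2}+\frac{|D^\top p|^2}{\rho^2}\le c\Big(1+\frac\Sigma{\rho^2}\Big),
\]
with $c$ independent of $F$. For each fixed $F$ the function $X$ is bounded, so $\Sigma=O(t^3)$ and $\Sigma/\rho^2\to0$ as $t\downarrow0$. Thus $\Sigma\le c_1$ on the interval, with $c_1$ independent of $F$. If $F^2>c_1$, continuity gives $K\le c_1/F^2$ on all of $[0,T]$.

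As $F\to\infty$, the gains $K$ therefore tend to zero uniformly, and $L_{\mu_K}$ converges in norm to the operator obtained with $K=0$. Since $C=0$, the observer with $K=0$ ignores $y$, and its gain is $\gamma_0$. This contradicts $\|L_{\mu_K}\|<\gamma<\gamma_0$.
\end{proof}

\section{Conclusion}\label{sec7}
For partially observed linear systems with a Gaussian initial state and sufficiently exciting additive noise, the $H_2/H_\infty$ game against an unmeasured exogenous disturbance has a solution whenever the $H_\infty$ bound alone can be met. The solution is unique, and its controller has the order of the plant. The proof compares each candidate equilibrium with one feasible controller, and converts the resulting bound on the value into a bound on the indefinite Riccati solution. Without excitation we characterized the affine solutions, but we have not excluded non-affine ones at levels where the Riccati system is unsolvable. The infinite horizon and multiplicative noise are also not treated here.

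\end{document}
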